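# Doubly Exponential Lower Bounds for Extracting Monadic Datalog with Negation from Smooth Max Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tena Cucala and Cuenca Grau (2024) translate each max Graph Neural Network (GNN) with $L$ layers into a Datalog program with negation that runs for $L+2$ rounds. The program is *monadic*, meaning that binary facts are only ever copied, and its size is at most doubly exponential in $L$. We prove a matching lower bound for monadic programs, and show that it needs no special choice of weights. Consider one-dimensional networks with an activation such as sigmoid, tanh or softplus, bounded pre-activations, and two edge colours whose weights are non-degenerate and individually contractive. For *every* such network, and every threshold not exponentially close to the ends of its range on binary trees, program size times number of rounds is $2^{2^{\Omega(L)}}$. In each fixed dimension, the same bound holds throughout a ball of tanh networks whose radius is independent of $L$. In the one-dimensional class, a negative weight for one of the two colours in the last layer makes even a single prediction this hard to explain soundly. The proofs rest on an analogue of the Solovay–Kitaev theorem for feature vectors.

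## 1 Introduction

A Graph Neural Network (GNN) applied to a knowledge graph maps one set of facts to another. If the same map can be written as a set of rules, then each prediction has a symbolic derivation that a user can inspect. The usefulness of such a translation depends on its size.

Tena Cucala and Cuenca Grau (2024) gave a translation for all GNNs with max aggregation, with no restriction on weights or activation function. They observed that only finitely many numbers occur in the feature vectors of such a network, and introduced unary predicates to stand for these numbers. The resulting program is *monadic*: it may copy binary facts, but everything it computes is stored in unary predicates. For a fixed signature and dimension, a network with $L$ layers yields a program of size $2^{2^{O(L)}}$. The authors report that full programs are difficult to extract in practice. They propose better extraction algorithms, more expressive rules and weaker semantic guarantees as possible remedies.

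A worst-case lower bound would only partly address these proposals. A network built to be hard may depend on weights that training would never produce. One would like to know whether ordinary weights admit small programs.

In this paper, we identify natural classes in which *every* network is hard. All our results use two edge colours and an activation function that is analytic, is not affine, and has a positive derivative. We write $\|\mathcal P\|$ for the size of a monadic program $\mathcal P$ and $n$ for the number of rounds for which it is applied.

- **Dimension one (Theorem 13).** Suppose that pre-activations on binary trees are bounded, that the weights of both colours are bounded away from zero, and that each colour on its own acts as a contraction. Suppose also that two binary trees of height $L$ receive scores on opposite sides of the threshold, with margin at least $2^{-\beta L}$ for a suitable constant $\beta>0$. Then each equivalent monadic program satisfies $n\|\mathcal P\|\ge 2^{2^{\Omega(L)}}$. Weights may be rational or irrational, may have either sign, and may vary between layers.
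- **Every fixed dimension (Theorem 14).** The same bound holds for all tanh networks in a ball of parameters whose radius does not depend on $L$. If the program may err on scores within $\gamma$ of the threshold, then $n\|\mathcal P\|=\Omega(1/\gamma)$, down to doubly exponentially small $\gamma$.
- **Single predictions (Theorem 17).** Suppose, in the first setting, that one of the two colours has a negative weight in the last layer. Then there is a (very large) dataset with a predicted fact for which the bound applies to every monadic program that derives this fact and makes no false prediction on that dataset.

Thus the known translation is optimal among monadic programs running for at most exponentially many rounds, up to the constant in the top exponent. This remains true when rule bodies may have any shape and may contain inequalities. For unrestricted rule languages, we prove only a singly exponential bound, in dimension one and for most real thresholds (Proposition 15).

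The main step is geometric. We show that if the feature vectors of one layer are $\varepsilon$-dense in a region, then those produced three layers later are $\varepsilon^{1+\Omega(1)}$-dense in a somewhat smaller region, for any well-conditioned weights. The attainable values therefore become doubly exponentially dense. A monadic program, on the other hand, can compare the maximum over a neighbourhood with only a few values per atom and round.

## 2 Preliminaries

**Max GNNs.** We use the model of Tena Cucala and Cuenca Grau (2024). A dataset is a finite set of facts over unary predicates $U_1,\dots,U_\delta$ and binary predicates $E^c$, where $c$ ranges over a finite set $\mathsf{Col}\supseteq\{1,2\}$ of colours. If $E^c(a,b)$ is a fact, then $b$ is a $c$-neighbour of $a$. The vector $v_0^a\in\{0,1\}^\delta$ records the unary facts about a constant $a$. A max GNN $\mathcal N$ with $L$ layers computes

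$$v^a_\ell=\sigma\Big(A_\ell v^a_{\ell-1}+\sum_{c\in\mathsf{Col}}B^c_\ell\max\{v^b_{\ell-1}\mid b\text{ is a }c\text{-neighbour of }a\}+b_\ell\Big).$$

Here $\sigma$ and $\max$ act componentwise, an empty maximum is the zero vector, and arithmetic is exact. All our layers have dimension $\delta$. The *score* of $a$ is $(v^a_L)_1$. We classify with a threshold $t$, so the output $T_{\mathcal N}(D)$ on a dataset $D$ contains $U_1(a)$ exactly when the score of $a$ is at least $t$.

**Programs.** A rule body is a conjunction of atoms, negated atoms and inequalities between distinct variables. Rules may use auxiliary predicates. For a program $\mathcal P$, the dataset $T_{\mathcal P}(D)$ consists of the heads of all rule instances, over the constants of $D$, whose bodies hold in $D$. Applying this operator $n\ge1$ times gives $T^n_{\mathcal P}(D)$. The size $\|\mathcal P\|$ is the number of occurrences of atoms and inequalities in $\mathcal P$, so no rule has more than $2\|\mathcal P\|$ variables.

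**Definition 1.** *A constant-free program $\mathcal P$ over unary and binary predicates is* monadic *if each rule with a binary head has the form $R(x,y)\to R'(x,y)$. It* captures $\mathcal N$ in $n$ rounds with tolerance $\gamma\ge0$ *if, for each dataset $D$ and each constant $a$ whose score differs from $t$ by at least $\gamma$, the sets $T^n_{\mathcal P}(D)$ and $T_{\mathcal N}(D)$ agree on $U_1(a)$.*

By Theorem 7 of Tena Cucala and Cuenca Grau (2024), each max GNN is captured in $L+2$ rounds with tolerance $0$ by a monadic program $\mathcal P_{\mathcal N}$. (We read their atom $\mathsf{not}\ W^c(x,y_c)$ as saying that $x$ has no $c$-neighbour, which one more unary predicate per colour can express.) For fixed $\delta$ and $\mathsf{Col}$, the size of $\mathcal P_{\mathcal N}$ is polynomial in $L$ and in the number of feature values that it enumerates. This number grows at most polynomially from one layer to the next, so $\|\mathcal P_{\mathcal N}\|\le 2^{2^{O(L)}}$.

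**Graded datasets.** A dataset is *graded* if its constants can be assigned levels in $\mathbb N$ such that:

- unary facts concern only level $0$;
- each binary fact has colour $1$ or $2$ and leads one level down;
- each constant of positive level has neighbours of both colours.

The *value* of a constant $a$ of level $\ell\le L$ is $v^a_\ell$.

Let $o_0=0$ and $o_\ell=\sigma((A_\ell+B^1_\ell+B^2_\ell)o_{\ell-1}+b_\ell)$. By induction, $v^a_\ell=o_\ell$ whenever $a$ has level greater than $\ell$. A constant of level $\ell\geq 1$ therefore has value

$$F_\ell(x,y)=\sigma(B^1_\ell x+B^2_\ell y+d_\ell),\qquad d_\ell=A_\ell o_{\ell-1}+b_\ell,\tag{1}$$

where $x$ and $y$ are the maxima of the values of its $1$-neighbours and its $2$-neighbours. We call the argument of $\sigma$ in (1) the *pre-activation*.

A *tree* is a graded dataset that forms a complete binary tree. The values of the roots of trees of height $\ell$ form the finite set $Y_\ell$, where $Y_0=\{0,1\}^\delta$ and $Y_\ell=F_\ell(Y_{\ell-1}\times Y_{\ell-1})$.

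**Density.** We use the maximum norm on vectors and the induced norm on matrices. The closed cube with centre $x$ and radius $\rho$ is $\mathsf C(x,\rho)$. A set $Y$ is *$\varepsilon$-dense in* a set $X$ if each point of $X$ is within $\varepsilon$ of some point of $Y$.

## 3 Density of Feature Vectors

This section shows that the sets $Y_\ell$ become dense at a doubly exponential rate. Section 3.1 proves, in any dimension, that a sufficiently dense set of values becomes denser in later layers. Section 3.2 supplies the initial density in dimension one.

**Definition 2.** *A function $\sigma:\mathbb R\to\mathbb R$ is* curved *if it is real-analytic, is not affine, and has $\sigma'>0$ everywhere. A network is* $K$-conditioned *if all $B^1_\ell$ and $B^2_\ell$ are invertible, and they and their inverses have norm at most $K$. A pair $(x,y)$ is* admissible *for layer $\ell$ if its pre-activation has norm at most $K$.*

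*A* trace *from layer $h$ to layer $\ell$ is a complete binary tree of height $\ell-h$, labelled by vectors in $\mathbb R^\delta$, with the following property. If the children of a node of height $j$ have labels $x$ and $y$, then $(x,y)$ is admissible for layer $h+j$ and the node has label $F_{h+j}(x,y)$.*

Sigmoid, tanh and softplus are curved. The labels of a trace need not belong to the sets $Y_\ell$.

Until the end of Section 4.1, we fix a curved $\sigma$ and a $K$-conditioned network. Constants, including those in asymptotic notation, may depend on $\sigma$, $K$ and $\delta$, but not on $L$ or on the weights. Let $\kappa=1/(24\delta)$. Choose $G\ge\max(K,2)$ such that $1/G\le\sigma'\le G$ and $|\sigma''|,|\sigma'''|\le G$ on $[-K-1,K+1]$.

We repeatedly use the following consequence. If $\|a\|\le K$, then $\sigma$ is $G$-Lipschitz on $\mathsf C(a,1)$, the image of this cube contains $\mathsf C(\sigma(a),1/G)$, and $\sigma^{-1}$ is $G$-Lipschitz on that image.

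### 3.1 Amplifying Density

Sums of $\varepsilon$-dense sets need not be any denser, since all of the sets could lie in one lattice. The next lemma shows that a single application of $\sigma$ removes this obstruction at almost all points. The idea is that, for a random $p$, the translates $\sigma(p+q)+S$ for well-separated $q$ are nearly uncorrelated.

**Lemma 3.** *There is a constant $e_1$ for which the following holds. Let $0<\rho\le1/2$, let $0<\varepsilon\le\rho^{e_1}$, and let $\|p^*+q^*\|\le K$. Let $P,Q,S\subseteq\mathbb R^\delta$ be finite and $\varepsilon$-dense in the cubes of radius $\rho$ around $p^*,q^*,s^*$, respectively. Let $W$ be the set of points of $\mathsf C(\sigma(p^*+q^*)+s^*,\rho/2)$ at distance greater than $\eta=\varepsilon^{1+\kappa}$ from*
$$\{\sigma(p+q)+s\mid p\in P,\ q\in Q,\ s\in S\}.$$
*Then $W$ has volume at most $\varepsilon^{1/25}$.*

*Proof.* By taking $e_1$ large, we may assume any fixed finite list of inequalities $O(\varepsilon^a)\le\rho^b$ with constants $a>0$ and $b\ge0$.

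*Choosing points.* The function $\sigma''$ is analytic and not identically zero, so it has finitely many zeros in $[-K-1,K+1]$, each of finite order. Hence there is a constant $d$ such that each subinterval of length $r\leq 1$ contains a point where $|\sigma''|=\Omega(r^d)$. We can thus choose $p^0\in\mathsf C(p^*,\rho/(8G))$ with
$$|\sigma''((p^0+q^*)_i)|\ge\varepsilon^{1/12}\quad\text{for all }i.$$

Let $m=\lfloor\varepsilon^{-1/12}\rfloor$. For $1\le j\le m$, choose $q_j\in Q$ within $\varepsilon$ of $q^*+j\varepsilon^{1/3}(1,\dots,1)$. Then $\|q_j-q^*\|\le2\varepsilon^{1/4}$. For $j\ne k$, each entry of $q_j-q_k$ has absolute value between $\varepsilon^{1/3}/2$ and $2\varepsilon^{1/4}$.

Let $u$ be uniformly distributed in $[0,\varepsilon^{1/2}]^\delta$. Let $p(u)$ be the first element of $P$, in a fixed order, within $\varepsilon$ of $p^0+u$. All arguments of $\sigma$ below are within $\rho/(4G)$ of $p^*+q^*$.

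*A test function.* Tile $\mathbb R^\delta$ by half-open cubes of side $4\varepsilon$, and call a tile a *cell* if its centre lies in $\mathsf C(s^*,\rho)$. For each cell $\Delta$, choose a point of $S$ within $\varepsilon$ of its centre, and let $\Delta'\subseteq\Delta$ be the cube of side $\eta$ centred at that point. Define
$$\Lambda=(4\varepsilon/\eta)^\delta=O(\varepsilon^{-1/24}),\qquad f=\sum_\Delta(\Lambda\mathbf 1_{\Delta'}-\mathbf 1_\Delta),\qquad g(v)=\int f(w)f(w+v)\,dw.$$
On each cell, $f$ has mean $0$ and $|f|$ has mean at most $2$. Also $\|f\|_\infty\le \Lambda$ and $\|f\|_1=O(1)$.

Translating a cube of side $r$ by $v$ changes its indicator function by at most $2\delta\|v\|r^{\delta-1}$ in $L^1$. Summing over cells gives $\|f(\cdot+v)-f\|_1=O(\|v\|/\eta)$. Therefore
$$g(0)=O(\Lambda),\qquad |g(v)-g(v')|=O(\Lambda\|v-v'\|/\eta).\tag{2}$$

Let $w\in W$. For each $u$ and $j$, the point $w-\sigma(p(u)+q_j)$ is within $3\rho/4$ of $s^*$, so it lies in a cell. Its distance from $S$ exceeds $\eta$, so $f$ equals $-1$ there. With $\phi_{jk}(p)=\sigma(p+q_j)-\sigma(p+q_k)$, we obtain, for each $u$,
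$$\operatorname{vol}(W)\le\int\Big(\frac1m\sum_jf\big(w-\sigma(p(u)+q_j)\big)\Big)^2dw=\frac1{m^2}\sum_{j,k}g\big(\phi_{jk}(p(u))\big).\tag{3}$$

*Averaging over $u$.* The terms with $j=k$ contribute $O(\Lambda/m)=O(\varepsilon^{1/24})$ to (3).

Let $j\ne k$. The $i$th entry of $\phi_{jk}(p)$ depends only on the $i$th entry of $p$. By the mean value theorem, its first two derivatives are $O(\varepsilon^{1/4})$, and its first derivative at $p^0$ has absolute value at least
$$(\varepsilon^{1/12}-2G\varepsilon^{1/4})\,\varepsilon^{1/3}/2\ \ge\ \varepsilon^{5/12}/4.$$
Let $J$ be the diagonal matrix of these first derivatives at $p^0$. Taylor's theorem gives
$$\phi_{jk}(p(u))=\phi_{jk}(p^0)+Ju+O(\varepsilon^{5/4}).\tag{4}$$

The vector $\phi_{jk}(p^0)+Ju$ is uniformly distributed in an axis-parallel box whose sides are at least $\varepsilon^{11/12}/4$. Consider the mean of $f$ over any translate of this box. Cells contained in the translate contribute zero. The total volume of the cells meeting its boundary is an $O(\varepsilon^{1/12})$ fraction of its volume. So the mean of $f$ is $O(\varepsilon^{1/12})$ in absolute value. Since $\|f\|_1=O(1)$, the same is true of the mean of $g$ over the box.

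By (2), the error term in (4) changes $g$ by $O(\Lambda\varepsilon^{5/4}/\eta)=O(\varepsilon^{1/6})$. Taking expectations in (3) now gives $\operatorname{vol}(W)=O(\varepsilon^{1/24})$, which is at most $\varepsilon^{1/25}$. $\square$

Two layers of the network produce the expression in Lemma 3. A third layer removes the exceptional set.

**Lemma 4.** *There is a constant $e_2\ge1$ for which the following holds. Let $0<\rho\le1/(4G)$ and $0<\varepsilon\le\rho^{e_2}$. Consider a trace from layer $h$ to layer $h+3$ with root label $z^*$. If $Y_h$ is $\varepsilon$-dense in the cube of radius $\rho$ around each leaf label, then $Y_{h+3}$ is $\varepsilon^{1+\kappa/2}$-dense in $\mathsf C(z^*,\rho/(4G^8))$.*

*Proof.* We move up the trace, taking $e_2$ as large as needed.

*Height one.* Consider a node with label $u^*=F_{h+1}(x^*,y^*)$. For $u\in\mathsf C(u^*,\rho/G^2)$, the vector
$$x=x^*+(B^1_{h+1})^{-1}\big(\sigma^{-1}(u)-\sigma^{-1}(u^*)\big)$$
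lies in $\mathsf C(x^*,\rho)$ and satisfies $F_{h+1}(x,y^*)=u$. Rounding $x$ and $y^*$ to $Y_h$ shows that $Y_{h+1}$ is $2G^2\varepsilon$-dense in $\mathsf C(u^*,\rho/G^2)$.

*Height two.* Consider a node with label $w^*$. Let $\Psi(v)=\sigma(B^1_{h+2}v)$, and let
$$P=B^1_{h+1}Y_h+d_{h+1},\qquad Q=B^2_{h+1}Y_h,\qquad S=(B^1_{h+2})^{-1}(B^2_{h+2}Y_{h+1}+d_{h+2}).$$
Then $\Psi(\sigma(p+q)+s)\in Y_{h+2}$ for all $p\in P$, $q\in Q$ and $s\in S$.

Apply the same three affine maps to the two leaf labels under the node's first child and to the label of its second child. This gives points $p^*,q^*,s^*$ such that $\|p^*+q^*\|\le K$ and $w^*=\Psi(v^*)$, where $v^*=\sigma(p^*+q^*)+s^*$. Lemma 3 applies with radius $\rho'=\rho/G^4$ and density $\varepsilon'=2G^4\varepsilon$, and yields an exceptional set $W$.

The map $\Psi$ is $G^2$-Lipschitz on $\mathsf C(v^*,1/G)$, and $\Psi(\mathsf C(v^*,\rho'/2))$ contains $\mathsf C(w^*,\rho_1)$ for $\rho_1=\rho/(2G^6)$. Call a point of the latter cube *bad* if its distance from $Y_{h+2}$ exceeds $G^2(\varepsilon')^{1+\kappa}$. The bad points lie in $\Psi(W)$, so they have volume $O(\varepsilon^{1/25})$.

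*Height three.* Let $z^*=F_{h+3}(w_1^*,w_2^*)$, let $\rho_2=\rho_1/(2G^2)=\rho/(4G^8)$, and fix $z\in\mathsf C(z^*,\rho_2)$. For $w_1\in\mathsf C(w_1^*,\rho_2)$, the vector
$$w_2=(B^2_{h+3})^{-1}\big(\sigma^{-1}(z)-B^1_{h+3}w_1-d_{h+3}\big)$$
lies in $\mathsf C(w_2^*,\rho_1)$ and satisfies $F_{h+3}(w_1,w_2)=z$.

The map $w_1\mapsto w_2$ has a $G^2$-Lipschitz inverse. Hence the set of $w_1$ for which $w_1$ or $w_2$ is bad has volume $O(\varepsilon^{1/25})$, which is less than $(2\rho_2)^\delta$. Choose $w_1$ outside this set, and round $w_1$ and $w_2$ to $Y_{h+2}$. We obtain a point of $Y_{h+3}$ whose distance from $z$ is $O(\varepsilon^{1+\kappa})\le\varepsilon^{1+\kappa/2}$. $\square$

The radius shrinks only by a constant factor, so the lemma can be iterated. Let $\rho_0=(4G^8)^{-2/\kappa}$.

**Theorem 5.** *Let $0<\rho\le\rho_0$, and consider a trace from layer $h$ to layer $h+3k$. If $Y_h$ is $\rho^{e_2}$-dense in the cube of radius $\rho$ around each leaf label, then the root label is within $2^{-(1+\kappa/2)^k}$ of $Y_{h+3k}$.*

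*Proof.* Let $r_j=\rho^{(1+\kappa/2)^j}$. Since $r_j\le\rho_0$, we have $r_{j+1}\le r_j/(4G^8)$. By induction and Lemma 4, $Y_{h+3j}$ is $r_j^{e_2}$-dense in the cube of radius $r_j$ around each label at height $3j$. Take $j=k$ and use $\rho^{e_2}\le1/2$. $\square$

### 3.2 Networks of Dimension One

When $\delta=1$, the initial density follows from a simple condition on the weights.

**Definition 6.** *Let $0<\lambda<1$. A $K$-conditioned network of dimension one is* $(K,\lambda)$-regular *if, for each layer $\ell$, all pairs in $Y_{\ell-1}\times Y_{\ell-1}$ are admissible, and $|B^c_\ell|\,\sigma'(s)\le\lambda$ for $c\in\{1,2\}$ and $|s|\le K$.*

For bounded activations and bounded parameters, admissibility holds automatically for a suitable $K$. The last condition holds if $|B^c_\ell|\le\lambda$ for tanh, or if $|B^c_\ell|\le4\lambda$ for sigmoid. It constrains each colour separately, so a layer as a whole may still expand distances.

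Let $I_\ell$ be the smallest closed interval containing $Y_\ell$. Let $I_\ell[s]$ be the set of its points at distance at least $s$ from both ends. From now on, constants may also depend on $\lambda$.

**Lemma 7.** *There is a constant $\alpha>0$ such that each $(K,\lambda)$-regular network has the following properties.*

1. *Consecutive elements of $Y_\ell$ differ by at most $\lambda^\ell$.*
2. *For $\ell\geq 1$, each point of $I_\ell[2s]$ equals $F_\ell(x,y)$ for an admissible pair with $x,y\in I_{\ell-1}[s]$.*
3. *For sufficiently large $\ell$, the set $Y_\ell$ is $2^{-2^{\alpha\ell}}$-dense in $I_\ell[2^{-\alpha\ell}]$.*

*Proof.* Pre-activations are affine, so all pairs in the square $I_{\ell-1}\times I_{\ell-1}$ are admissible. On this square, $F_\ell$ is monotone and $\lambda$-Lipschitz in each argument. It attains the two ends of $I_\ell$ at opposite corners.

For (1), walk between these corners by moving one argument at a time to an adjacent element of $Y_{\ell-1}$. By induction, each step changes $F_\ell$ by at most $\lambda^\ell$.

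For (2), suppose that $I_\ell[2s]$ is nonempty. Then $I_\ell$ has length at least $4s$, so $I_{\ell-1}$ has length at least $2s$. Moving either corner inwards by $s$ in both coordinates changes $F_\ell$ by at most $2s$. The intermediate value theorem gives the claim.

For (3), let $k=\lfloor\zeta\ell\rfloor$ and $\rho=16^{-k}$, where the constant $0<\zeta<1/3$ is small enough that $\lambda^{\ell-3k}\le\rho^{e_2}$. For large $\ell$, we have $\rho\le\rho_0$. By repeated use of (2), each $z\in I_\ell[2^{-k}]$ is the root label of a trace from layer $\ell-3k$ with leaf labels in $I_{\ell-3k}[\rho]$. By (1) and Theorem 5, $z$ is within $2^{-(1+\kappa/2)^k}$ of $Y_\ell$. Any sufficiently small $\alpha$ now works. $\square$

## 4 From Density to Program Size

We now turn density into lower bounds. Section 4.1 finds a long chain of values that the network distinguishes. Section 4.2 builds a dataset on which a small monadic program cannot distinguish them. Section 4.3 combines the two.

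### 4.1 Ladders

**Definition 8.** *A* ladder *of length $m$ for layer $\ell$, around $s\in\mathbb R$ and with gap $\gamma>0$, consists of componentwise ordered sequences $x_0\le\dots\le x_m$ and $y_0\le\dots\le y_m$ in $Y_{\ell-1}$ with the following property. For each $1\le i\le m$, there is a $j$ such that one of $(F_\ell(x_{i-1},y_j))_1$ and $(F_\ell(x_i,y_j))_1$ is at least $s+\gamma$ and the other is at most $s-\gamma$.*

**Lemma 9.** *Let $(x^*,y^*)$ be admissible for layer $\ell$, let $0<\rho\le1$, and let $\gamma>0$. If $Y_{\ell-1}$ is $\gamma$-dense in $\mathsf C(x^*,\rho)$ and in $\mathsf C(y^*,\rho)$, then layer $\ell$ has a ladder around $(F_\ell(x^*,y^*))_1$ with gap $\gamma$ and length at least $\rho/(32G^2\gamma)-2$.*

*Proof.* Let $M=\lfloor\rho/(64G^2\gamma)\rfloor$. We construct a ladder of length $2M$, and may assume $M\ge1$.

For $c\in\{1,2\}$, let $a_c$ be the first row of $B^c_\ell$. Conditioning gives $1/G\le\|a_c\|_1\le G$. As $u$ ranges over $\{1,2\}^\delta$, the largest and smallest values of $a_c\cdot u$ differ by $\|a_c\|_1$. So some such $u$ has $1/(2G)\le|a_c\cdot u|\le2G$. Rescaling gives a vector $u_c$ with $|a_c\cdot u_c|=1$ and all entries in $[1/(2G),4G]$.

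Let $\omega=8G\gamma$, so that $\omega\le1$. For $-M\le i,j\le M$, choose $x_i,y_j\in Y_{\ell-1}$ within $\gamma$ of
$$x^*+(i+\tfrac12)\omega u_1\qquad\text{and}\qquad y^*+j\omega u_2,$$
respectively. These targets lie in the two cubes. Consecutive targets increase by at least $4\gamma$ in each entry, so both sequences are increasing.

The first entries of the pre-activations of $(x_i,y_j)$ and $(x^*,y^*)$ differ by
$$\big((i+\tfrac12)\,a_1\cdot u_1+j\,a_2\cdot u_2\big)\,\omega,$$
up to an error of $2G\gamma=\omega/4$. Given $i>-M$, choose $j\in\{i,-i\}$ with $i\,a_1\cdot u_1+j\,a_2\cdot u_2=0$. The differences for $(x_{i-1},y_j)$ and $(x_i,y_j)$ then have opposite signs, and their absolute values lie in $[\omega/4,3\omega/4]$. After $\sigma$ is applied, they have absolute value at least $\omega/(4G)\ge\gamma$. $\square$

### 4.2 What a Monadic Program Can Distinguish

A program can send information along edges in both directions. To stop a constant from interrogating its neighbours, we make it share them with many other constants.

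**Definition 10.** *Let $h\ge1$, and let $x_0\le\dots\le x_m$ and $y_0\le\dots\le y_m$ be sequences in $Y_h$. Their* template *is the graded dataset $H$ consisting of:*

- *disjoint trees $\tau^1_i$ and $\tau^2_i$ of height $h$, for $0\le i\le m$, whose roots have values $x_i$ and $y_i$;*
- middle *constants $p^c_{i,j}$, for $c\in\{1,2\}$ and $0\le i,j\le m$, whose $1$-neighbours are the roots of $\tau^1_0,\dots,\tau^1_i$ and whose $2$-neighbours are the roots of $\tau^2_0,\dots,\tau^2_j$;*
- *a* top *constant $g_S$ for each set $S$ of middle constants in which both superscripts occur, whose $c$-neighbours are the members of $S$ with superscript $c$.*

*For $Z\subseteq\{0,\dots,m\}$, indices $i$ and $i'$ are* $Z$-equivalent *if $i\ge z\Leftrightarrow i'\ge z$ for all $z\in Z$. Middle constants are $Z$-equivalent if they have the same superscript and their corresponding indices are $Z$-equivalent. Top constants $g_S$ and $g_{S'}$ are $Z$-equivalent if $S$ and $S'$ meet the same equivalence classes.*

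The value of $p^c_{i,j}$ is $F_{h+1}(x_i,y_j)$. The top constants are needed only in Section 5. In the next lemma, we replace each constant by many copies with random edges, which neutralises inequalities and negated binary atoms.

**Lemma 11.** *For each template $H$ and each $k\ge1$, there is a graded dataset $D$, consisting of copies of the constants of $H$ with the same levels and values, with the following property. For each monadic program $\mathcal P$ with at most $k$ variables per rule and each $n$, there is a set $Z$ with $|Z|\le4n\|\mathcal P\|$ such that copies of $Z$-equivalent constants have the same unary facts in $T^n_{\mathcal P}(D)$.*

*Proof. The dataset.* Take $N$ copies of each constant of $H$, with the unary facts of the original. For each fact $E^c(a,b)$ of $H$ and each pair of copies $a',b'$ of $a,b$, include $E^c(a',b')$ independently with probability $1/2$. Note that any two constants are joined by at most one binary fact. We require the following extension property.

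> (E) Let $a$ be a constant of $H$, let $V$ be a set of at most $k$ copies, and let $V'\subseteq V$ consist of copies of constants adjacent to $a$. Then some copy of $a$ outside $V$ is adjacent to all members of $V'$ and to no other member of $V$.

There are polynomially many such requirements as a function of $N$, and each fails with probability at most $(1-2^{-k})^{N-k}$. So (E) holds for some outcome $D$ when $N$ is large. By (E), each copy of a constant is adjacent to a copy of each constant adjacent to the original. Hence $D$ is graded and values are preserved.

*Reduction to the template.* Let $D_0=D$ and $D_r=T^r_{\mathcal P}(D)$. Binary facts are only copied. So each binary predicate $R$ has a set $\mathsf{col}_r(R)\subseteq\{1,2\}$ such that $R$ holds in $D_r$ exactly on the edges of $D$ with these colours.

We show by induction that copies of the same constant have the same unary facts in $D_r$. Assume this for $r$. We can then speak of the unary facts of a constant of $H$ in round $r$. Moreover, either all or none of its copies occur in $D_r$; in the first case we call it *active*.

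Consider a rule with a unary head on variable $x$. A *match* is a map $\nu$ from the variables of the rule to active constants of $H$ such that:

- all positive and negated unary body atoms are satisfied in round $r$;
- for each positive body atom $R(y,z)$, there is a fact $E^c(\nu(y),\nu(z))$ in $H$ such that $c\in\mathsf{col}_r(R)$, and $c\notin\mathsf{col}_r(R')$ for each negated body atom $R'(y,z)$.

Each substitution that fires the rule in $D_r$ projects to a match. Conversely, take a match $\nu$ and send $x$ to any copy of $\nu(x)$. Using (E), choose distinct copies for the other variables one at a time, so that two chosen copies are adjacent exactly when their variables share a positive binary atom. This substitution satisfies all positive atoms, all negated unary atoms and all inequalities. It also satisfies each negated atom $R'(y,z)$: an edge from the image of $y$ to that of $z$ must come from a positive atom on $(y,z)$, and its colour is then outside $\mathsf{col}_r(R')$.

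Thus the rule derives its head for a copy of $a$ if and only if some match sends $x$ to $a$. This completes the induction.

*Choosing $Z$.* We construct sets $\emptyset=Z_0\subseteq Z_1\subseteq\cdots$ such that $|Z_r|\le4r\|\mathcal P\|$ and $Z_r$-equivalent constants have the same unary facts in round $r$. This holds for $r=0$, since middle and top constants have no unary facts in $D$. Assume it for $r$. Then $Z_r$-equivalent constants also agree on being active, because each has outgoing edges of both colours.

Fix a rule with a unary head on variable $x$, and fix one of the levels $h+1$ and $h+2$. Consider the matches that send $x$ to this level, if there are any. Call a variable *linked* if it is connected to $x$ by a possibly empty path of positive binary atoms, ignoring their directions. Since $H$ is graded, each linked variable has the same level in all these matches.

Divide the linked variables of level at most $h$ into *blocks*, namely the connected components formed by the positive binary atoms among them. Each match sends a block into a single tree. Each block is entered by a positive atom from a variable of level $h+1$, so the rule has at least as many atoms as blocks.

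For each block and each $c\in\{1,2\}$, record the least $i$, if any, such that one of the matches sends the block into $\tau^c_i$. Let $Z_{r+1}$ consist of $Z_r$ and the indices recorded for all rules and both levels. At most $4\|\mathcal P\|$ indices are added.

*Transferring a match.* Suppose that a match sends $x$ to a middle or top constant $a$, and that $a'$ is $Z_{r+1}$-equivalent to $a$. We change the match on linked variables in three steps, so that it sends $x$ to $a'$. Equivalence below refers to $Z_{r+1}$. It implies $Z_r$-equivalence, so it preserves unary facts and activity in round $r$.

1. If a block is sent into $\tau^c_i$, use instead the assignment of this block that attains the index recorded for $c$. That index is at most $i$, so the required edges from middle constants are still present and have the same colour. All these edges now lead to trees with indices in $Z_{r+1}$. They therefore survive the replacement of a middle constant by an equivalent one.
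2. If a linked variable other than $x$ is sent to a top constant $g_S$, enlarge $S$ to the union of the classes that it meets. The new top constant is equivalent to the old one and has all of its neighbours. Its edges also survive the replacement of a middle constant by an equivalent one.
3. If $a$ is a middle constant, send $x$ to $a'$. Otherwise, $a=g_S$ and $a'=g_{S'}$. In that case, send $x$ to $a'$, and move each linked variable that is sent into $S$ to an equivalent member of $S'$.

The result is a match. So $a$ and $a'$ have the same unary facts in round $r+1$, and we can take $Z=Z_n$. $\square$

**Lemma 12.** *Let $L\ge2$, and suppose that layer $L$ has a ladder of length $m$ around $t$ with gap $\gamma$. If a monadic program $\mathcal P$ captures the network in $n$ rounds with tolerance $\gamma$, then $4n\|\mathcal P\|\ge m$.*

*Proof.* Apply Lemma 11 to the template of the ladder, with $k=2\|\mathcal P\|+1$. If $4n\|\mathcal P\|<m$, then some $i\in\{1,\dots,m\}$ lies outside $Z$, so $i-1$ and $i$ are $Z$-equivalent. For the $j$ given by Definition 8, copies of $p^1_{i-1,j}$ and $p^1_{i,j}$ receive the same unary facts. However, one has score at least $t+\gamma$ and the other has score at most $t-\gamma$, a contradiction. $\square$

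### 4.3 The Lower Bounds

In dimension one, $t\in I_L[\mu]$ says that some tree of height $L$ has score at least $t+\mu$ at its root, and another has score at most $t-\mu$. For regular networks, this alone forces large programs.

**Theorem 13.** *For each curved $\sigma$, each $K\ge1$ and each $0<\lambda<1$, there is a $\beta>0$ such that the following holds for all sufficiently large $L$. Let $\mathcal N$ be a $(K,\lambda)$-regular network with $L$ layers and threshold $t\in I_L[\mu]$, where $2^{-\beta L}\le\mu\le1$. Let $\gamma\ge2^{-2^{\beta L}}$. If a monadic program $\mathcal P$ captures $\mathcal N$ in $n$ rounds with tolerance $\gamma$, then*
$$n\|\mathcal P\|\ge\beta\mu/\gamma-1.$$
*In particular, tolerance $0$ requires $n\|\mathcal P\|\ge2^{2^{\Omega(L)}}$.*

*Proof.* Let $\beta=\min(\alpha/2,1/(512G^2))$. By Lemma 7(2), $t=F_L(x^*,y^*)$ for an admissible pair of points in $I_{L-1}[\mu/2]$. The intervals of radius $\mu/4$ around these points lie in $I_{L-1}[\mu/4]$. For large $L$, Lemma 7(3) shows that $Y_{L-1}$ is $\gamma$-dense there. Lemma 9 gives a ladder of length at least $\mu/(128G^2\gamma)-2$, and Lemma 12 gives the bound. A program with tolerance $0$ also has tolerance $2^{-2^{\beta L}}$, which gives the last claim. $\square$

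For example, let each layer compute $\tanh(ax-by)$ from the two neighbourhood maxima $x$ and $y$, where $0<a,b<1<a+b$. Let $s^*$ be the positive solution of $s=\tanh((a+b)s)$. The interval $I_1$ contains a neighbourhood of $0$. If $I_\ell$ contains $\pm s$, then $I_{\ell+1}$ contains $\pm\tanh((a+b)s)$, and iterating this map from any $s>0$ converges to $s^*$. Thus Theorem 13 applies to all such $a,b$ and all thresholds $|t|<s^*$, with $\mu$ independent of $L$.

The theorem also covers networks that are monotonic in the sense of Tena Cucala and Cuenca Grau (2024). Take $\sigma(s)=\ln(1+e^s)$, $A_\ell=0$, $B^1_\ell=B^2_\ell=1$ and $b_\ell=\ln(e-1)-2$. Then $F_\ell(1,1)=1$ and $F_\ell(\frac12,\frac12)<\frac12$, so $[\frac12,1]\subseteq I_\ell\subseteq[0,1]$. The network is $(2,\sigma'(2))$-regular, and we may take $t=3/4$.

In higher dimensions, Theorem 5 needs its initial density in only one layer. This makes hardness stable under perturbation.

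**Theorem 14.** *For each $\delta\ge1$, there are $\theta,\beta>0$ such that the following holds for all sufficiently large $L$. Let $\mathcal N$ be a tanh network of dimension $\delta$ with $L$ layers and threshold $|t|\le1/2$. Suppose that, in each layer,*
$$\|B^1_\ell-\tfrac34\mathrm{Id}\|,\quad\|B^2_\ell+\tfrac34\mathrm{Id}\|,\quad\|A_\ell\|,\quad\|b_\ell\|\ \le\ \theta.$$
*Let $\gamma\ge2^{-2^{\beta L}}$. If a monadic program $\mathcal P$ captures $\mathcal N$ in $n$ rounds with tolerance $\gamma$, then $n\|\mathcal P\|\ge\beta/\gamma-1$. In particular, tolerance $0$ requires $n\|\mathcal P\|\ge2^{2^{\Omega(L)}}$.*

*Proof.* We take $\theta\le0.01$, so that $\mathcal N$ is $2$-conditioned and $\|d_\ell\|\le2\theta$. Let $\rho=\min(\rho_0,0.1)$.

First consider the network at the centre of the ball. It is a product of $\delta$ copies of a $(2,3/4)$-regular network. In each copy, $I_h\supseteq[-0.6,0.6]$ for all $h\ge1$, since $\tanh(0.75)$ and $\tanh(0.9)$ exceed $0.6$. By Lemma 7(1), $Y_h$ is $(3/4)^h$-dense in $\mathsf C(0,0.6)$.

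Fix $h_0\geq 1$ with $(3/4)^{h_0}\le\rho^{e_2}/2$. There are finitely many trees of height at most $h_0+2$, and their values depend continuously on the first $h_0+2$ layers. So we can choose $\theta$, independently of $L$, such that $Y_h$ is $\rho^{e_2}$-dense in $\mathsf C(0,0.6)$ for each network in the ball and each $h\in\{h_0,h_0+1,h_0+2\}$.

For each layer $\ell$ and each $z\in\mathsf C(0,1/2)$, let
$$x=(B^1_\ell-B^2_\ell)^{-1}(\operatorname{artanh}(z)-d_\ell).$$
Then $\|x\|\le(0.55+2\theta)/(1.5-2\theta)\le0.4$, the pair $(x,-x)$ is admissible, and $F_\ell(x,-x)=z$. Hence each $z\in\mathsf C(0,1/2)$ is the root label of a trace, between any two layers, all of whose labels lie in $\mathsf C(0,1/2)$.

Choose $h\in\{h_0,h_0+1,h_0+2\}$ with $L-1=h+3k$ for an integer $k$. By Theorem 5, $Y_{L-1}$ is $2^{-(1+\kappa/2)^k}$-dense in $\mathsf C(0,1/2)$. It is therefore $\gamma$-dense there if $\beta$ is small and $L$ is large. Apply Lemma 9 in layer $L$, with radius $0.1$, to the pair $(x,-x)$ obtained from $z=(t,0,\dots,0)$. Lemma 12 completes the proof. $\square$

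**Tightness of the tolerance bound.** Let $\mathsf{Col}=\{1,2\}$ in Theorem 14. Each layer is then $2$-Lipschitz, so rounding all activations to multiples of $\gamma2^{-L}$ changes each score by less than $\gamma$. For $\gamma\le2^{-L}$, the program $\mathcal P_{\mathcal N'}$ of the rounded network $\mathcal N'$ has size $(1/\gamma)^{O(1)}$. Hence, for $2^{-2^{\beta L}}\le\gamma\le2^{-L}$, no monadic program running for $L+2$ rounds improves more than polynomially on rounding.

**The role of the hypotheses.** The following one-dimensional examples have $\mathsf{Col}=\{1,2\}$ and $A_\ell=0$.

- *Curvature.* If $\sigma$ is ReLU and all layers share fixed rational parameters, then all feature values are multiples of a common fraction and have $O(L)$ bits. So $\mathcal P_{\mathcal N}$ has size $2^{O(L)}$.
- *Two colours.* If $B^2_\ell=0$ for all $\ell$, then layer $\ell$ has at most $\ell+2$ values, and $\mathcal P_{\mathcal N}$ has polynomial size.
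- *Contraction.* Take sigmoid, $B^1_\ell=B^2_\ell=20$, $b_\ell=-30$ and $t=1/2$. A feature is at least $0.9$ if both incoming maxima are, and is at most $0.1$ otherwise. This network is captured in $L$ rounds by two copy rules and the rule $E^1(x,y)\wedge U_1(y)\wedge E^2(x,z)\wedge U_1(z)\to U_1(x)$.

Density also gives a weaker bound for arbitrary languages, including programs with predicates of any arity.

**Proposition 15.** *Fix any way of describing dataset transformations by binary strings. Fix the weights of a $(K,\lambda)$-regular network with curved activation and sufficiently many layers $L$, and let $s=2^{\alpha L-1}$. The thresholds $t\in I_L[2^{-\alpha L}]$ for which $T_{\mathcal N}$ has a description of length at most $s$ form a set of measure at most $4\cdot2^{-s}$.*

*Proof.* By Lemma 7(3), if two thresholds in this interval differ by more than $2\cdot2^{-2s}$, then an element of $Y_L$ lies strictly between them. They therefore define different transformations. So each string serves a set of thresholds of diameter at most $2\cdot2^{-2s}$. There are fewer than $2^{s+1}$ strings of length at most $s$. $\square$

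## 5 Explanation of Individual Facts

One may hope to avoid these bounds by explaining one prediction at a time. Algorithm 1 of Tena Cucala and Cuenca Grau (2024) selects a subset of $\mathcal P_{\mathcal N}$ that derives a given fact. Its guarantee does not exclude false predictions, because removing rules from a program with negation can enlarge the output. We consider the cost of excluding them on the given dataset alone.

**Definition 16.** *A pair $(\mathcal P,n)$ is a* sound explanation *of a fact $U_1(a)\in T_{\mathcal N}(D)$ if $T^n_{\mathcal P}(D)$ contains $U_1(a)$ and contains no $U_1$-fact outside $T_{\mathcal N}(D)$.*

For monotonic networks of fixed dimension and signature, each predicted fact has a sound explanation of size $2^{O(L)}$ with $n=1$. It suffices to take one rule of the unfolded program in Theorem 10 of that paper. With a single negative weight, the cost can be exponentially higher.

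**Theorem 17.** *For each curved $\sigma$, each $K\ge1$ and each $0<\lambda<1$, there is a $\beta>0$ such that the following holds for all sufficiently large $L$. Let $\mathcal N$ be a $(K,\lambda)$-regular network with $L$ layers and threshold $t\in I_L[2^{-\beta L}]$, and let $B^1_L$ or $B^2_L$ be negative. Then there are a dataset $D$ and a fact in $T_{\mathcal N}(D)$ such that each sound explanation $(\mathcal P,n)$ of this fact with $\mathcal P$ monadic satisfies $n\|\mathcal P\|\ge2^{2^{\beta L}}$.*

*Proof.* By symmetry, assume $B^2_L<0$. Let $\beta=\alpha/2$, $\mu=2^{-\beta L}$ and $M=2^{2^{\beta L}}$.

By Lemma 7(2), $t=F_L(x^*,y^*)$ with $x^*,y^*\in I_{L-1}[\mu/2]$. By Lemma 7(3), there is an $x\in Y_{L-1}$ within $2^{-2^{\alpha(L-1)}}$ of $x^*$. Let
$$s=y^*+(B^1_L/B^2_L)(x^*-x).$$
Then $F_L(x,y)\ge t$ if and only if $y\le s$. For large $L$, we also have $s\in I_{L-1}[\mu/4]$.

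Apply Lemma 7(2) to $s$. Then apply Lemma 7(3) and Lemma 9 with $\rho=\mu/16$ and $\gamma=2^{-2^{\alpha(L-2)}}$. For large $L$, this gives a ladder for layer $L-1$ around $s$ of length at least $4M$.

Let $H$ be the template in which both sequences list all of $Y_{L-2}$ in increasing order. Let $D$ be given by Lemma 11 for $k=\lceil2M\rceil$. Each element of $Y_{L-1}$ is the value of a middle constant with either superscript. Let $S$ consist of one middle constant with superscript $1$ and value $x$, and all middle constants with superscript $2$ and value at most $s$. The latter exist because $s\in I_{L-1}$. A copy $a$ of $g_S$ has score at least $t$, and we take the fact $U_1(a)$.

Suppose that $\mathcal P$ is monadic, that $U_1(a)\in T^n_{\mathcal P}(D)$, and that $n\|\mathcal P\|<M$. Lemma 11 gives a set $Z$ with $|Z|<4M$. Hence two consecutive terms of the ladder's first sequence have $Z$-equivalent indices in the template. By the ladder property, there are $Z$-equivalent middle constants $p$ and $p'$ with superscript $2$ whose values lie below and above $s$, respectively.

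Since $p\in S$, the top constants $g_S$ and $g_{S\cup\{p'\}}$ are $Z$-equivalent. So $\mathcal P$ derives $U_1$ for the copies of $g_{S\cup\{p'\}}$. Their score is less than $t$, and the explanation is not sound. $\square$

The dataset in this proof is very large. The theorem does not rule out explanations whose size is bounded in terms of the input dataset.

## 6 Related Work

Translations of monotonic GNNs into Datalog were developed by Tena Cucala et al. (2022; 2023). Our model, program semantics and upper bound come from Tena Cucala and Cuenca Grau (2024). Schönherr and Lutz (2025) and Cuenca Grau, Feng, and Wałęga (2025) showed that max GNNs have the expressive power of modal logic. Kuusisto and Lutz (2026) extend this to all continuous non-polynomial activations. These characterisations concern expressibility, and we know of no earlier doubly exponential lower bound for the translations.

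Our bounds also apply to modal logic. A formula with $s$ distinct subformulas is evaluated in $O(s)$ rounds by a monadic program of size $O(s)$, using one predicate per subformula. So the network with layers $\tanh(\frac34x-\frac34y)$ and threshold $0$, which has a description of $O(L)$ bits, needs $2^{2^{\Omega(L)}}$ distinct subformulas.

Succinctness has been studied for other translations. Kikot et al. (2012) derive exponential lower bounds for Datalog rewritings of ontology-mediated queries from circuit complexity. Bergsträßer, Cotterell, and Lin (2025) show that transformers can be much more succinct than temporal formulas and automata. Those results use specially constructed instances, whereas ours hold for all networks in a region of parameter space. Khalife and Basu (2023) and Kojelis and Lutz (2026) use transcendence arguments to show that activations such as sigmoid separate different inputs. We need the metric property of density, which does not follow from distinctness.

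The recursion in Theorem 5 follows the pattern of the Solovay–Kitaev theorem, in which a sufficiently fine net is repeatedly turned into a polynomially finer one (Dawson and Nielsen 2006). Bouland and Giurgică-Tiron (2021) gave a version that does not assume inverses. Those proofs use group commutators, which are unavailable here, and we replace them with a second-moment argument. The principle that convex functions destroy additive structure comes from additive combinatorics (Elekes, Nathanson, and Ruzsa 2000). The last step of Lemma 4 is the classical overlap argument of Steinhaus (1920).

Property (E) is an extension axiom of the kind used by Fagin (1976). Counting the changes of monotone tests along a chain, as in Lemma 12, goes back to Markov (1958).

## 7 Conclusion

We have shown that the doubly exponential size of the translation from max GNNs to Datalog with negation cannot be avoided by monadic programs running for at most exponentially many rounds. The bound holds for all regular one-dimensional networks with curved activation and a threshold sufficiently inside their range on trees. It also holds throughout a ball of tanh networks in each dimension. For these networks, no better extraction algorithm can help while the output remains monadic. For the tanh networks with two colours, tolerating errors within an exponentially small distance of the threshold gains at most polynomially over rounding.

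Three questions remain open. We have not determined the constant in the top exponent, or its dependence on the dimension. We do not know whether a condition as simple as that of Theorem 13 suffices in higher dimensions. Finally, for programs that compute new binary relations, there is still an exponential gap between Proposition 15 and the known upper bound.
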